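# Optimality of Parallel Cuts among All Balanced Partitions for Sparse Local Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Pseudo-input Local Kriging cuts a hypercube into slabs orthogonal to the direction of fastest covariance decay. Farmanesh and Pourhabib justified this rule by comparing the expected covariance of such a slab with that of other slabs. We compare it with all measurable partitions into subdomains of equal volume. Suppose that, in correlation lengths, the width of a slab exceeds its other sides by a sufficiently large absolute factor. We prove that the slabs are then optimal for every number of subdomains if and only if one explicit inequality holds, and in that case they are the only optimum. The factor is independent of the dimension and of the length scales, and a width condition of this form is necessary. We also show that in dimension $p$ the aspect ratio which guarantees optimality at all length scales is asymptotic to $2^{p-1}/(ep)$. Above that ratio, slabs are optimal for every Gaussian scale mixture, including the Matérn family.

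## 1 Introduction

Local Kriging makes Gaussian process regression affordable by fitting a separate model on each part of the input domain (Park et al., 2011; Park and Apley, 2018). In Sparse Pseudo-input Local Kriging (SPLK), due to Farmanesh and Pourhabib (2015), each local model uses the low-rank approximation of Snelson and Ghahramani (2006). The partition is chosen to make the expected covariance within a subdomain large, since this lowers a bound on the approximation error.

For uniform data on a hypercube and a squared exponential covariance, Farmanesh and Pourhabib prove two comparisons. A slab orthogonal to an axis is better than its sheared copies, and the best axis is the one of fastest covariance decay. Both results concern slabs only, and the authors leave curved cuts for future work. For finite data sets, Hoxha and Paulin (2026) identify an optimal balanced partition for a different, variational objective when the data form well-separated groups. A uniform design has no such groups.

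The closest geometric results concern a single set in a cylinder. Ritoré and Vernadakis (2014) show that slabs of large volume minimize the relative perimeter in a convex cylinder. Seo (2026a, 2026b) proves the analogue for the fractional perimeter over a circle and over any closed manifold, with explicit sufficient thresholds. Our proof shares three devices with Seo (2026b): rearranging the fibres, splitting off the constant mode, and comparing two tangent remainders. On a closed manifold, however, the heat kernel has the same total mass at every point. In a box, a corner can carry exponentially less covariance than a typical point, and this changes the answer.

This paper extends the comparison of Farmanesh and Pourhabib to all partitions into $S$ measurable sets of equal volume. We find two ways in which slabs can fail. If they are too thin, two neighbors should be cut in another direction. If the corners carry too little covariance, one subdomain should be scattered among the corners of the others. Our main theorem shows that there is no further obstruction. It locates the first up to an absolute factor and, for large $S$, the second exactly.

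Section 2 sets up the criterion, Section 3 states the results, and Section 4 gives examples. Section 5 lists what remains open. The proofs of the theorems and propositions are in the appendices.

## 2 Low-Rank Approximation and the Partition Criterion

Let $p,S\ge2$ and $\Omega=[0,L]^p$, and consider
$$\phi(\mathbf x,\mathbf x')=\exp\Big(-\sum_{j=1}^p\gamma_j(x_j-x_j')^2\Big),\qquad 0<\gamma_1\le\dots\le\gamma_p .$$
A *balanced partition* $\mathcal P$ of $\Omega$ consists of measurable sets $\Omega_1,\dots,\Omega_S$ of equal volume. We identify partitions that differ by null sets or by relabeling. The *slab partition* is the one cut out by the hyperplanes $x_p=sL/S$. For a covariance function $k$, put
$$J_k(\mathcal P)=\frac1S\sum_{s=1}^S\mathbb E_{\Omega_s}\big(k(\mathbf x,\mathbf x')\big),$$
where $\mathbf x,\mathbf x'$ are independent and uniform on $\Omega_s$.

Suppose $k$ is stationary with unit variance. The low-rank approximation based on pseudo-inputs $\tilde{\mathbf X}$ has error $1-\mathbf k_{\mathbf z\tilde{\mathbf X}}\mathbf K^{-1}_{\tilde{\mathbf X}\tilde{\mathbf X}}\mathbf k_{\tilde{\mathbf X}\mathbf z}$ at $\mathbf z$. Let $\mathbf z$ be uniform on $\Omega$, and draw the pseudo-inputs independently and uniformly from its subdomain. By Proposition 1 of Farmanesh and Pourhabib (2015), the expected error is at most $1-J_{k^2}(\mathcal P)$, with equality for a single pseudo-input. Squaring $\phi$ only doubles each $\gamma_j$, so, like those authors, we study $J_\phi$.

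## 3 Optimal Balanced Partitions

We first reduce the problem to an inequality for one subdomain, and then state when the slabs are optimal. Define
$$\ell_j=L\sqrt{\gamma_j}\quad(j<p),\qquad \ell=\ell_{p-1},\qquad w=L\sqrt{\gamma_p}/S .$$
These are the sides of a slab, measured in correlation lengths. After rescaling the axes, the covariance is $e^{-|\mathbf x-\mathbf x'|^2}$ and the domain is $B\times[0,Sw]$, where $B=\prod_{j<p}[0,\ell_j]$.

### 3.1 Reduction to a single subdomain

Let $\mu$ be the uniform probability measure on $B$, and write $\mu(f)=\int f\,d\mu$. Put
$$\kappa(u,v)=Z^{-1}e^{-|u-v|^2},\qquad \omega(u)=\int\kappa(u,v)\,\mu(dv),\qquad d\nu=\omega\,d\mu,$$
where $Z$ is chosen so that $\nu$ is a probability measure. Let $(U,V)$ have density $\kappa$ with respect to $\mu\otimes\mu$. Both $U$ and $V$ then have law $\nu$.

For a bounded measurable set $A\subset B\times\mathbb R$ with fibres $A_u\subset\mathbb R$, define
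$$\mathcal I(A)=\mathbb E\int_{A_U}\int_{A_V}e^{-(t-t')^2}dt\,dt' .$$
Then $J_\phi(\mathcal P)=Z(Sw^2)^{-1}\sum_s\mathcal I(\Omega_s)$. Set
$$G(x)=\int_0^x\!\!\int_0^xe^{-(t-t')^2}dt\,dt',\qquad Q(r,r')=G\Big(\frac{r+r'}2\Big)-G\Big(\frac{r-r'}2\Big).$$
For $r,r'\ge0$, the number $Q(r,r')$ is the integral of $e^{-(t-t')^2}$ over $[-\frac r2,\frac r2]\times[-\frac{r'}2,\frac{r'}2]$.

A *profile* is a bounded measurable function $a:B\to[0,\infty)$. We write $\mathcal Q(a)=\mathbb E\,Q(a(U),a(V))$. The Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), applied to each pair of fibres, gives
$$\mathcal I(A)\le\mathcal Q(a),\qquad a(u)=|A_u|. \tag{1}$$
A sheared slab has the constant profile $w$. For it, (1) reads $\mathcal I(A)\le G(w)$, which is the first comparison of Farmanesh and Pourhabib. Our task is to treat all other profiles. A rounded subdomain can be better than a slab, so we add a correction whose sum over a partition is zero.

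**Proposition 1.** *Suppose that every profile $a$ with $\mu(a)=w$ that is not almost everywhere constant satisfies*
$$\mathcal Q(a)<G(w)+G'(w)\big(\nu(a)-w\big). \tag{2}$$
*Then, for every $S$, the slab partition is the unique maximizer of $J_\phi$ among balanced partitions.*

*Proof.* See Appendix C.1. ∎

### 3.2 Subdomain selection

For $x>0$ define
$$\Psi(x)=\frac{\sqrt\pi\,x\operatorname{erf}(x)}{1-e^{-x^2}},\qquad \delta(x)=2-\frac2{\Psi(x)},\qquad D=\prod_{j<p}\delta(\ell_j).$$
The function $\Psi$ increases from $2$ to $\infty$, and $\delta$ increases from $1$ to $2$. The number $1/D$ is the minimum of $\omega$, attained at the corners of $B$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all $p\ge2$ and all $\ell_1,\dots,\ell_{p-1},w$.*

*(a) If $w\ge C_0\ell$ and*
$$D\le\Psi(w), \tag{3}$$
*then, for every $S$, the slab partition is the unique maximizer of $J_\phi$ among balanced partitions.*

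*(b) If (3) fails, then the slab partition is not a maximizer for any sufficiently large $S$, with $\ell_1,\dots,\ell_{p-1},w$ held fixed.*

*(c) If $w<\ell/2$, then the slab partition is not a maximizer.*

In the original parameters, the width condition is $\gamma_p\ge C_0^2S^2\gamma_{p-1}$. Part (c) shows that only the value of $C_0$ can be improved. Under this condition, (3) is necessary and sufficient for optimality at every $S$.

We do not compute $C_0$. When the cross-section is small, the following fully explicit condition can be used instead.

**Proposition 2.** *If $2\exp\big(\sum_{j<p}\ell_j^2\big)\le\Psi(w)$, then the conclusion of Theorem 1(a) holds.*

### 3.3 Choice of the number of subdomains

We now ask how many slabs can be used when only the ratio $\gamma_p/\gamma_{p-1}$ is known. Let $c_p$ be the infimum of all $c>0$ with the following property: for every $L$, $S$ and $\gamma_1\le\dots\le\gamma_p$ with $\gamma_p\ge c^2S^2\gamma_{p-1}$, the slab partition is the unique maximizer of $J_\phi$.

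A *scale mixture* is a covariance $k=\int\phi^t\,\lambda(dt)$, where $\lambda$ is a probability measure on $(0,\infty)$. The Matérn, powered exponential and rational quadratic covariances with the same anisotropy as $\phi$ have this form.

**Theorem 2.** *The constant $c_p$ is finite. For all sufficiently large $p$, it is the least $c$ such that $\delta(x)^{p-1}\le\Psi(cx)$ for every $x>0$, and*
$$c_p=(1+o(1))\,\frac{2^{p-1}}{e\,p}\qquad(p\to\infty).$$
*If $\gamma_p>c_p^2S^2\gamma_{p-1}$, then for every scale mixture $k$ the slab partition uniquely maximizes $J_k$ and uniquely minimizes the error bound $1-J_{k^2}$.*

## 4 Examples

For $p=2$ we have $D<2<\Psi(w)$, so (3) always holds. In any dimension, Proposition 2 applies when $L^2\sum_{j<p}\gamma_j\le1$ and $L^2\gamma_p\ge10S^2$, because then $\Psi(w)\ge\sqrt{10\pi}>2e$.

Corners already matter in moderate dimension. For $p=9$, $\ell_1=\dots=\ell_8=5$ and $w=55$, we have $D>98>\Psi(w)$. For large $S$ the slabs therefore fail, although their width is eleven times every other side. In particular, $c_9\ge11$.

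An exponentially large width can be necessary even for $S=2$. Take all $\ell_j=1$. Since $\omega$ is a product of identical nonconstant factors of mean one, $\mu(\sqrt\omega)=\alpha^{p-1}$ for an absolute constant $\alpha<1$. Let $E$ be the half of $B$ on which $\omega$ is smallest. Markov's inequality gives $\sqrt\omega\le2\alpha^{p-1}$ on $E$, so $\nu(E)\le2\alpha^{2p-2}$.

Replace the first two slabs by $E\times[0,2w]$ and $(B\setminus E)\times[0,2w]$. Since $G(w)+wG'(w)\le G(2w)\le4wG'(w)$, the sum of the $\mathcal I(\Omega_s)$ changes by at least
$$(1-2\nu(E))G(2w)-2G(w)\ge(1-e^{-w^2})\big(1-16\alpha^{2p-2}\Psi(w)\big),$$
where we used (4) below. Thus the slabs fail for every $S\ge2$ whenever $\Psi(w)<\alpha^{2-2p}/16$.

## 5 Summary

The cutting rule of SPLK is optimal among all balanced partitions when the slabs are wide enough and (3) holds. Neither requirement can be dropped. Several questions remain. Theorem 1 does not settle the range $\ell/2\le w<C_0\ell$ when (3) holds, and the $C_0$ given by our proof is large. For a fixed small $S$, the exact threshold may be weaker than (3). Finally, as in the original analysis, with several pseudo-inputs we optimize an upper bound on the approximation error rather than the error itself.

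## Appendix A: One-dimensional estimates

In the appendices, $c$ and $C$ are positive absolute constants that may change from line to line. They never depend on $p$. We write $f\asymp g$ for $cg\le f\le Cg$.

The function $G$ is even, and direct integration gives
$$G'(x)=\sqrt\pi\operatorname{erf}(x),\quad G''(x)=2e^{-x^2},\quad xG'(x)-G(x)=1-e^{-x^2}=\frac{xG'(x)}{\Psi(x)},\quad \delta(x)=\frac{2G(x)}{xG'(x)}. \tag{4}$$
The number $1/\Psi(x)$ is the mean of the density proportional to $e^{-x^2t^2}$ on $[0,1]$. Hence $\Psi$ and $\delta$ are strictly increasing, and $\delta(x)=1+x^2/6+O(x^4)$. We also have
$$\Psi(x)\ge\max(2,\sqrt\pi x),\qquad \Psi(x)\sim\sqrt\pi x\ \ (x\to\infty),\qquad \log\delta(x)\asymp\min(1,x^2).$$

For $m>0$ and $r\ge0$, define the tangent remainders
$$R_m(r)=G(r)-G(m)-G'(m)(r-m),\qquad T_m(r)=G(m)+\tfrac12G'(m)(r-m)-Q(r,m).$$
Both vanish at $r=m$, as do their first derivatives, and
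$$R_m''(r)=2e^{-r^2},\qquad T_m''(r)=e^{-(r^2+m^2)/4}\sinh(rm/2). \tag{5}$$
So both are convex and nonnegative, and $Q$ is concave in each variable. Let $\lambda$ be a probability measure on $B$, and let $a$ be a profile with $m=\lambda(a)>0$. Jensen's inequality and the definitions give
$$\iint Q(a(u),a(v))\,d\lambda\,d\lambda\le G(m)-\lambda(T_m(a)),\qquad \lambda(G(a))=G(m)+\lambda(R_m(a)). \tag{6}$$

**Lemma 3.**

*(i) There are $f_r\in L^2(\mathbb R)$ with $Q(r,r')=\langle f_r,f_{r'}\rangle$. Moreover, $0\le Q(r,r')\le\sqrt\pi\min(r,r')$, and $Q(tr,tr')\ge tQ(r,r')$ for $t\ge1$.*

*(ii) $R_m(r)\le(1-e^{-m^2})(1-r/m)^2$. For $r\ge m$, also $R_m(r)\le e^{-m^2}(r/m-1)$.*

*(iii) $(\delta(m)-1)R_m(r)\le(2-\delta(m))T_m(r)$.*

*Proof.* (i) Let $I_r=[-r/2,r/2]$. Take $f_r$ to be a fixed multiple of the convolution of $\mathbf 1_{I_r}$ with $e^{-2z^2}$. The other claims follow from $Q(r,r')=\int e^{-z^2}|I_r\cap(I_{r'}+z)|\,dz$. Indeed, the overlap is nonincreasing in $|z|$, and $|I_{tr}\cap(I_{tr'}+z)|=t\,|I_r\cap(I_{r'}+z/t)|$.

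(ii) The quotient
$$\frac{R_m(r)}{(r-m)^2}=\int_0^1(1-t)\,G''(m+t(r-m))\,dt$$
decreases in $r$, and $R_m(0)=1-e^{-m^2}$. For the second bound, use $R_m'(r)\le2\int_m^\infty e^{-t^2}dt\le e^{-m^2}/m$.

(iii) Let $\psi=(2-\delta(m))T_m-(\delta(m)-1)R_m$. By (4), $\psi(0)=\psi(m)=\psi'(m)=0$. Hence $\psi''(r_0)=0$ for some $r_0\in(0,m)$. By (5), $T_m''/R_m''$ is increasing, so $\psi$ is concave on $[0,r_0]$ and convex on $[r_0,\infty)$. Convexity gives $\psi\ge0$ on the second interval. Concavity then gives $\psi\ge0$ on the first. ∎

## Appendix B: Estimates on the cross-section

We have factorizations $\kappa=\prod_j\kappa_j$ and $\omega=\prod_j\omega_j$, where each factor has mean one and
$$\omega_j(t)=\frac{\ell_j}{G(\ell_j)}I_j(t),\qquad I_j(t)=\int_0^{\ell_j}e^{-(t-t')^2}dt'.$$
By (4), $\omega_j(0)=1/\delta(\ell_j)$. Put
$$y_j=\log\frac{\omega_j}{\omega_j(0)},\qquad y(u)=\sum_jy_j(u_j)=\log(D\omega(u)),\qquad b_j=\min(1,\ell_j),\qquad \Sigma=\sum_jb_j^2 .$$

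**Lemma 4.** *For $t\in[0,\ell_j]$,*
$$c\,b_j\min(t,\ell_j-t,b_j)\le y_j(t)\le b_j^2,\qquad \int_0^{\ell_j}|\omega_j-1|\le Cb_j^2 .$$
*Given $U=u$, the coordinates $V_j$ are independent, with Lebesgue densities at most $(e/b_j)e^{-(t-u_j)^2}$ on $[0,\ell_j]$. Finally, $\log D\le\Sigma\le C\log D$.*

*Proof.* We have $b_j/e\le I_j(0)\le b_j$, and $I_j$ is symmetric about $\ell_j/2$. On $[0,\ell_j/2]$,
$$0\le I_j'(t)=e^{-t^2}\big(1-e^{-\ell_j(\ell_j-2t)}\big)\le b_j^2e^{-t^2},$$
and $I_j'\ge cb_j^2$ on $[0,b_j/4]$. Integrating gives both bounds on $y_j$. The density bound follows from $I_j\ge I_j(0)$.

Since $\omega_j$ has mean one and $\omega_j'(t)\le e\,b_je^{-t^2}$ on $[0,\ell_j/2]$,
$$\int_0^{\ell_j}|\omega_j-1|\le2\int_0^{\ell_j}\big(\omega_j(\ell_j/2)-\omega_j\big)=4\int_0^{\ell_j/2}t\,\omega_j'(t)\,dt\le Cb_j^3 .$$
Lastly, $\max\omega\ge1$ gives $\log D\le\max y\le\Sigma$, while $\log\delta(\ell_j)\ge cb_j^2$ gives $\Sigma\le C\log D$. ∎

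The next lemma shows that every point interacts weakly with the region near the corners.

**Lemma 5.** *Let $b=\max_jb_j$ and $K=\Sigma/b^2$, so that $K\ge\max(1,\Sigma)$. For all $v\in B$ and $\tau>0$,*
$$\int_{\{y\le\tau\}}\kappa(u,v)\,\mu(du)\le\frac1D\Big(\frac{C\tau}{\Sigma}\Big)^K .$$

*Proof.* The left side equals $\omega(v)\,\mathbb P(y(U)\le\tau\mid V=v)$, and $\omega(v)\le e^\Sigma/D\le e^K/D$.

Condition on $V=v$. By Lemma 4 and symmetry, the variables $y_j(U_j)$ are independent, and $\mathbb P(y_j(U_j)\le tb_j^2)\le Ct$ for all $t>0$. So each stochastically dominates a uniform variable on $[0,2cb_j^2]$. We use $(1-e^{-x})/x\le(1+x/2)^{-1}$ and then Bernoulli's inequality. For $q>0$ this gives
$$\mathbb E\,e^{-qy_j(U_j)}\le(1+cqb_j^2)^{-1}\le(1+cqb^2)^{-b_j^2/b^2}.$$
By Markov's inequality, $\mathbb P(y(U)\le\tau)\le e^{q\tau}(cqb^2)^{-K}$. Take $q=K/\tau$. ∎

We also need a Cheeger inequality and a comparison of $\mu$ with $\nu$. The smoothing step in the proof is standard; compare Lovász and Simonovits (1993) and Ledoux (1994).

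**Lemma 6.** *There is an absolute constant $c_1\in(0,1]$ such that every bounded measurable $h$ on $B$, with $\nu$-median $M$, satisfies*
$$\nu(|h-M|)\le C(1+\ell)\,\mathbb E|h(U)-h(V)|, \tag{7}$$
$$|\mu(h)-\nu(h)|\le CD\,\mathbb E\big[e^{-c_1y(U)}|h(U)-h(V)|\big]. \tag{8}$$

*Proof.* By integration over level sets, it suffices to treat $h=\mathbf 1_E$. Put $f(u)=\mathbb P(V\in E\mid U=u)$ and $d=|h-f|$. Then $d(u)=\mathbb E(|h(U)-h(V)|\mid U=u)$.

We have $\nabla f(u)=2\operatorname{Cov}(h(V),V\mid U=u)$. By Lemma 4, the conditional covariance matrix of $V$ is diagonal with entries at most $C$, so $|\nabla f|\le C$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$, and let $g=\chi\circ f$. Wherever $d<\frac13$, we have $g=h$ and $\nabla g=0$. Therefore
$$|g-h|+|\nabla g|\le Cd. \tag{9}$$

The $j$th marginal of $\nu$ has density at least $1/(2\ell_j)$ on $[0,\ell_j]$. Hence $\nu$ is the image of a standard Gaussian measure under a coordinatewise monotone map with Lipschitz constant at most $2\ell/\sqrt{2\pi}$. For a standard Gaussian vector $X$ and a Lipschitz function $\varphi$, Pisier (1986) gives
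$$\mathbb E|\varphi(X)-\mathbb E\varphi(X)|\le\sqrt{\pi/2}\;\mathbb E|\nabla\varphi(X)|.$$
It follows that $\nu(|g-\nu(g)|)\le\ell\,\nu(|\nabla g|)$. Since $\nu(|h-M|)\le\nu(|h-\nu(g)|)$, (9) yields (7).

For (8), write $\omega-1=\sum_j(\omega_j-1)\prod_{i<j}\omega_i$. The primitive $\int_0^t(\omega_j-1)$ vanishes at both endpoints and is at most $Cb_j^2$ in absolute value. Integrating the $j$th term by parts in $u_j$ gives
$$|\nu(g)-\mu(g)|\le C\int|\nabla g|\sum_jb_j^2\prod_{i\ge j}\omega_i^{-1}\,d\nu .$$
Choose $c_1\le1$ so that $\log\delta(\ell_i)\ge2c_1b_i^2$, which is at least $c_1(b_i^2+y_i)$. Then
$$\prod_{i\ge j}\omega_i^{-1}=D\exp\Big(-\sum_{i<j}\log\delta(\ell_i)-\sum_{i\ge j}y_i\Big)\le De^{-c_1y}\exp\Big(-c_1\sum_{i<j}b_i^2\Big).$$
Since $b_j\le1$, comparison with an integral gives $\sum_jb_j^2\exp(-c_1\sum_{i<j}b_i^2)\le e^{c_1}/c_1$. Thus $|\nu(g)-\mu(g)|\le CD\,\nu(e^{-c_1y}d)$.

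Replacing $g$ by $h$ costs at most $\nu(|g-h|\,|1-1/\omega|)$. Since $c_1y\le c_1\Sigma\le\log D$, we have
$$|1-1/\omega|\le\max(1,De^{-y})\le De^{-c_1y}.$$
Together with (9), this proves (8). ∎

## Appendix C: Proof of Theorems

### C.1 Proof of Proposition 1

Let $a_s$ be the profile of $\Omega_s$. Then $\mu(a_s)=w$ and $\sum_sa_s=Sw$, so $\sum_s(\nu(a_s)-w)=0$. By (1) and (2), $\sum_s\mathcal I(\Omega_s)\le SG(w)$, which is the value for the slabs.

Equality forces $a_s=w$ almost everywhere, and equality in the Riesz inequality for almost every pair of fibres of $\Omega_s$. For a strictly symmetric decreasing kernel, equality holds only if the two sets are, up to null sets, intervals with a common center (Lieb and Loss, 2001, Theorem 3.9). By Fubini's theorem, $\Omega_s$ is then the product of $B$ with an interval of length $w$. These $S$ intervals tile $[0,Sw]$. ∎

### C.2 Proof of Proposition 2

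Let $\beta=\min\kappa$ and $\mu(a)=w$. Split $\kappa=\beta+(\kappa-\beta)$. On the first part use (6) with $\lambda=\mu$. On the second use $Q(r,r')\le\frac12(G(r)+G(r'))$, which follows from Lemma 3(i). The result is
$$\mathcal Q(a)\le G(w)+G'(w)(\nu(a)-w)+\mu\big((\omega-\beta)R_w(a)-\beta T_w(a)\big).$$
By hypothesis, $\omega<\max\kappa=\beta\exp(\sum_j\ell_j^2)\le\beta/(2-\delta(w))$. Lemma 3(iii) then shows that the last integrand is negative wherever $a\ne w$. This proves (2). ∎

### C.3 Proof of Theorem 1

We begin with a lemma that handles profiles concentrated near the corners. It is the step that needs the exact constant in (3).

**Lemma 7.** *Assume (3). Let $\tau_0\in\mathbb R$, $m_0>0$ and $0<\eta\le\frac12$, and put $F=\{y<\tau_0\}$, which may be empty. Suppose that*
$$\int_{\{y\le\tau\}}\kappa(u,v)\,\mu(du)\le\frac{\eta\,G'(w)}{2\sqrt\pi\,\Psi(w)}\min(\tau,1)\qquad(v\in B,\ 0<\tau\le\tau_0), \tag{10}$$
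*and that every profile $h$ that vanishes on $F$ and has $\nu(h)=m_0$ satisfies*
$$\mathcal Q(h)\le G'(w)\Big(\nu(h)-\frac{1+2\eta}{\Psi(w)}\mu(h)\Big). \tag{11}$$
*Then (2) holds for every profile with $\mu(a)=w$ and $\nu(a)\le m_0$.*

*Proof.* By Lemma 3(i), $\mathcal Q(th)\ge t\mathcal Q(h)$ for $t\ge1$. So (11) extends to $\nu(h)\le m_0$. In particular it applies to $a_2=a\mathbf 1_{B\setminus F}$. Let $a_1=a\mathbf 1_F$.

The difference $\mathcal Q(a)-\mathcal Q(a_2)$ is the contribution of pairs $(u,v)$ with at least one point in $F$. At the cost of a factor $2$, we may restrict to $y(u)\le y(v)$, so that $u\in F$. Using $Q(a(u),a(v))\le\sqrt\pi\,a(v)$, and (10) with $\tau=\min(y(v),\tau_0)$, we get
$$\mathcal Q(a)-\mathcal Q(a_2)\le\frac{\eta\,G'(w)}{\Psi(w)}\big(\mu(a_1y)+\mu(a_2)\big).$$
By (4), the right side of (2) equals $G'(w)\,\mu\big(a\,(\omega-1/\Psi(w))\big)$. By (3), $\omega-1/\Psi(w)\ge(e^y-1)/\Psi(w)\ge y/\Psi(w)$. We use this bound for $a_1$, and (11) for $a_2$. The right side of (2) then exceeds $\mathcal Q(a)$ by at least
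$$\frac{G'(w)}{\Psi(w)}\big((1-\eta)\mu(a_1y)+\eta\,\mu(a_2)\big).$$
This is positive, because $y>0$ almost everywhere. ∎

**Proof of Theorem 1(a).** We verify (2). For a profile $a$, write
$$m=\nu(a),\qquad \Delta=\Delta(a)=G(m)-\mathcal Q(a).$$
Then (2) says that $\Delta>R_w(m)$. Steps 1–3 treat $w\ge w_0$, where $w_0\ge1$ is an absolute constant fixed in Step 3. Steps 4–6 treat $w\le w_0$.

*Step 1: a lower bound on $\Delta$ for large $w$.* Let $a$ be any profile with $m\ge w/2$. Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-\frac12$ otherwise. Put $\mathcal E=\mathbb E\,H(a(U)-a(V))$.

We have $G(x/2)\ge cH(x)$, and Lemma 3(ii) gives $R_m(r)\le2H(r/m-1)$. By the definition of $Q$ and the convexity of $R_m$,
$$\Delta=\mathbb E\,G\Big(\frac{a(U)-a(V)}2\Big)-\mathbb E\,R_m\Big(\frac{a(U)+a(V)}2\Big)\ge c\,\mathcal E-2\nu\big(H(a/m-1)\big). \tag{12}$$

Let $M$ be a $\nu$-median of $a$. Put $z=(a-M)/m$ and $h=\operatorname{sgn}(z)H(z)$, so that $h$ has median $0$. Let $s\le1$ be the larger of $|H'(z(U))|$ and $|H'(z(V))|$. Since $s|x|\le s^2/2+H(x)$ and $(H')^2\le2H$,
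$$m\,|h(U)-h(V)|\le s\,|a(U)-a(V)|\le H(z(U))+H(z(V))+H(a(U)-a(V)).$$
Now (7) gives $\nu(H(z))\le\varepsilon\,(2\nu(H(z))+\mathcal E)$, where $\varepsilon=C(1+\ell)/m$. This $\varepsilon$ is as small as we wish once $w_0$ and $C_0$ are large, so $\nu(H(z))\le2\varepsilon\mathcal E$.

Next, $a/m-1=z-\nu(z)$. Convexity and $H(2x)\le4H(x)$ give $\nu(H(a/m-1))\le4\nu(H(z))\le8\varepsilon\mathcal E$. We insert this in (12), and use $|x|\le\sqrt{2H(x)}+H(x)$, to obtain
$$\Delta\ge c\,\mathcal E,\qquad \mathbb E|a(U)-a(V)|\le C\big(\sqrt\Delta+\Delta\big). \tag{13}$$
These constants remain valid if $w_0$ or $C_0$ is increased.

*Step 2: large $w$ and $m\ge w/2$.* Suppose that $\mu(a)=w$ and $\Delta\le R_w(m)$. Put $x=|m-w|$. By (5), and by Lemma 3(ii) when $x>w$,
$$R_w(m)\le e^{-w^2/4}\min(x^2,wx).$$
Since $D\le\Psi(w)\le Cw$, (8) and (13) give
$$x\le Cw\big(\sqrt\Delta+\Delta\big)\le Cw^2e^{-w^2/8}x .$$
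For large $w_0$ this forces $x=0$. Then $\Delta\le0$, so $\mathcal E=0$ and $a$ is constant almost everywhere.

*Step 3: large $w$ and $m\le w/2$.* We apply Lemma 7 with
$$m_0=w/2,\qquad \eta=\tfrac1{10},\qquad \tau_0=t_0-\log\big(\Psi(w)/D\big)\le t_0,$$
where $t_0\ge1$ is chosen below. If $\tau_0>0$, then $D>e^{-t_0}\Psi(w)$ and $\Sigma\ge\log\Psi(w_0)-t_0$. For $w_0$ large in terms of $t_0$, the base $C\tau/\Sigma$ in Lemma 5 is therefore at most $1$ when $\tau\le\tau_0$. Since $K\ge1$,
$$\int_{\{y\le\tau\}}\kappa(u,v)\,\mu(du)\le\frac{\zeta\min(\tau,1)}{\Psi(w)}\quad(0<\tau\le\tau_0),\qquad \zeta=\frac{Ct_0e^{t_0}}{\log\Psi(w_0)-t_0}. \tag{14}$$
As $G'(w)\ge1$, this gives (10) once $\zeta$ is small.

Now let $h$ be a profile that vanishes on $F$, with $\nu(h)=w/2$. Outside $F$,
$$De^{-c_1y}\le D\big(\Psi(w)/D\big)^{c_1}e^{-c_1t_0}\le\Psi(w)e^{-c_1t_0}.$$
Also, (14) gives $D\,\mathbb E[\mathbf 1_F(U)h(V)]\le\zeta\mu(h)$. Split the expectation in (8) according to whether $U\in F$, and use (13). This yields
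$$\mu(h)\le\frac w2+Cwe^{-c_1t_0}\big(1+\Delta(h)\big)+C\zeta\mu(h).$$
Choose $t_0$ so that $Ce^{-c_1t_0}\le\frac1{20}$. Then fix $w_0$ so large that $C\zeta\le\frac1{20}$ and all earlier requirements hold. It follows that $(1+2\eta)\mu(h)/w\le\frac34+\Delta(h)$. By (4) and Lemma 3(ii),
$$G'(w)\nu(h)-\mathcal Q(h)=1-e^{-w^2}-R_w(w/2)+\Delta(h)\ge\frac{wG'(w)}{\Psi(w)}\Big(\frac34+\Delta(h)\Big).$$
The last two inequalities give (11). This settles the case $w\ge w_0$.

*Step 4: estimates for bounded $w$.* From now on $w\le w_0$, and constants may depend on the absolute constant $w_0$. Put $\sigma=\ell/w\le1/C_0$. We will need $\sigma$ to be smaller than finitely many absolute constants, which fixes $C_0$. In particular we may assume $\ell\le1$. We have $G'(w)\asymp w$ and $\Psi(w)\asymp1$. By (3), $\Sigma=\sum_j\ell_j^2\le C$.

Since $|\log\kappa_j|\le\ell_j^2$, we have $\kappa\asymp1$ and $\omega\asymp1$. Moreover,
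$$\|\omega-1\|^2_{L^2(\mu)}\le\|\kappa-1\|^2_{L^2(\mu\otimes\mu)}\le\prod_j(1+C\ell_j^4)-1\le C\ell^2. \tag{15}$$
Lemma 3(i) gives $Q(r,r')^2\le\pi rr'$. So (6), (15) and the Cauchy–Schwarz inequality show that every profile $h$ satisfies
$$\mathcal Q(h)\le G(\mu(h))+C\sigma w\,\mu(h). \tag{16}$$

The operator $f\mapsto\mathbb E(f(V)\mid U=\cdot)$ on $L^2(\nu)$ is a tensor product of self-adjoint Markov operators. The $j$th has kernel $\kappa_j/(\omega_j\otimes\omega_j)=1+O(\ell^2)$ with respect to the $j$th marginal of $\nu$. Each factor therefore has norm at most $\rho=C\ell^2\le\frac14$ on mean-zero functions, and so does the product. Applying this to the $L^2(\mathbb R)$-valued function $u\mapsto f_{a(u)}$ of Lemma 3(i) gives
$$\mathcal Q(a)\le(1-\rho)\iint Q(a(u),a(v))\,d\nu\,d\nu+\rho\,\nu(G(a)).$$
Suppose $w/2\le m\le2w$. Then Lemma 3(iii) gives $R_m\le Cw^{-2}T_m$. By (6), for small $\sigma$,
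$$\Delta\ge(1-\rho)\,\nu(T_m(a))-\rho\,\nu(R_m(a))\ge\tfrac12\nu(T_m(a)). \tag{17}$$

*Step 5: bounded $w$ and $m$ near or above $w$.* Let $\mu(a)=w$, $w/2\le m\le2w$ and $x=|m-w|$. By (5), $T_m''(r)\ge cmr$ on $[0,m+1]$. Integrating twice gives $T_m(r)\ge cm(r-m)^2(r+2m)$ there. Using convexity beyond $m+1$, we conclude that
$$T_m(r)\ge cw^2(r-m)^2\quad(r\le m+1),\qquad T_m(r)\ge cw(r-m)\quad(r>m+1).$$
Now $w-m=\mu\big((1-\omega)(a-m)\big)$. On $\{a\le m+1\}$ use (15) and the Cauchy–Schwarz inequality. On its complement use $|1-\omega|\le C$. Since $\mu\le C\nu$, (17) gives
$$x\le C_1\big(\sigma\sqrt\Delta+\Delta/w\big)$$
for an absolute constant $C_1\ge1$. Put $\theta=1/(4C_1)$, and require $\sigma\le\theta$.

Suppose that $x\le\theta w$ and (2) fails. Then $\Delta\le R_w(m)\le x^2$, so $x\le x/2$. Hence $x=0$ and $\Delta\le0$, and (17) shows that $a=w$ almost everywhere.

For any profile with $\mu(a)=w$ and $m\ge(1+\theta)w$, (16) gives, for small $\sigma$,
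$$\mathcal Q(a)\le G(w)+C\sigma w^2<G(w)+G'(w)\,\theta w,$$
which implies (2).

*Step 6: bounded $w$ and $m\le(1-\theta)w$.* By (4), $G(w)/w=G'(w)(1-1/\Psi(w))$, and $(G(r)/r)'=(1-e^{-r^2})/r^2\ge c$ on $(0,w_0]$. So there is an absolute constant $\eta\in(0,\theta/2]$ such that
$$\frac{G(r)}r\le G'(w)\Big(1-\frac1{\Psi(w)}-3\eta\Big)\qquad\text{for }0<r\le(1-\theta/2)w. \tag{18}$$
We apply Lemma 7 with this $\eta$, with $m_0=(1-\theta)w$, and with $\tau_0=\log((1-\eta)D)$. Thus $F=\{\omega<1-\eta\}$.

Let $h$ be a profile that vanishes on $F$, with $\nu(h)=m_0$. Then $\nu(h)\ge(1-\eta)\mu(h)$, so $\mu(h)\le(1-\theta/2)w$. By (16) and (18), for small $\sigma$,
$$\mathcal Q(h)\le G'(w)\,\mu(h)\Big(1-\frac1{\Psi(w)}-2\eta\Big).$$
This implies (11), because $\Psi(w)\ge2$.

It remains to check (10), and we may assume $\tau_0>0$. Then $\Sigma\ge\log D\ge\eta$ and $K\ge\eta/\ell^2$. Let $\tau_1=\eta/(2C)$, where $C$ is the constant of Lemma 5. For $\tau\le\tau_1$, that lemma bounds the left side of (10) by $(\tau/\tau_1)2^{-K}\le C\ell^2\tau$. For $\tau_1<\tau\le\tau_0$, the left side is at most $C\mu(\{\omega\le1-\eta\})$, which is at most $C\ell^2$ by (15) and Chebyshev's inequality.

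In both cases the left side is at most $C\sigma^2w^2\min(\tau,1)$. The right side of (10) is at least $cw\min(\tau,1)$, so (10) holds for small $\sigma$.

We have now proved (2) in all cases, and Proposition 1 gives (a). ∎

**Proof of Theorem 1(b).** We measure volume by $\mu(du)\,dt$. Cut the domain into $S-1$ slabs of width $w'=Sw/(S-1)$. At one vertex of each slab, remove a homothetic copy containing the fraction $1/S$ of its volume. Each remainder has volume $w$. So does the union of the removed pieces, which we take as the last subdomain.

Removing a set $E$ from $B\times[0,w']$ lowers $\mathcal I$ by at most
$$2\int_E\omega(u)\int_0^{w'}e^{-(t-t')^2}dt'\,\mu(du)\,dt .$$
As $S\to\infty$, each removed piece shrinks to its vertex, and the integrand tends uniformly to $G'(w)/(2D)$. Also, $(S-1)G(w')\ge(S-1)G(w)+wG'(w)$ by convexity. Hence, by (4),
$$\sum_s\mathcal I(\Omega_s)\ge(S-1)G(w')-\frac{wG'(w)}D-o(1)\ge SG(w)+wG'(w)\Big(\frac1{\Psi(w)}-\frac1D\Big)-o(1).$$
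If $D>\Psi(w)$, this exceeds the slab value $SG(w)$ for all large $S$. ∎

**Proof of Theorem 1(c).** We apply the axis comparison of Farmanesh and Pourhabib to two adjacent slabs. Their union has a side of length $2w$ and a side of length $\ell$. Bisect the latter instead of the former. On a box, the expected covariance is the product of $G(x)/x^2$ over the side lengths $x$. So the expected covariance of each of the two subdomains is multiplied by
$$\frac{G(2w)/G(w)}{G(\ell)/G(\ell/2)} .$$
By (4), $x\frac{d}{dx}\log\frac{G(2x)}{G(x)}=\frac2{\delta(2x)}-\frac2{\delta(x)}<0$. The multiplier therefore exceeds $1$ when $w<\ell/2$. ∎

### C.4 Proof of Theorem 2

Put $n=p-1$. Call $t>0$ *admissible* if $\delta(x)^n\le\Psi(tx)$ for all $x>0$, and let $c_p^*$ be the infimum of the admissible numbers. If $c_p^*$ is positive and finite, it is itself admissible by continuity.

Suppose $t>\max(C_0,c_p^*)$ and $w\ge t\ell$. Then $D\le\delta(\ell)^n\le\Psi(w)$, and Theorem 1(a) applies. Suppose instead that $0<t<c_p^*$. Choose $x$ with $\delta(x)^n>\Psi(tx)$, and apply Theorem 1(b) with all $\ell_j=x$ and $w=tx$. These two cases show that
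$$c_p^*\le c_p\le\max(C_0,c_p^*). \tag{19}$$

Let $x_n=\sqrt{(\log2)/n}$. Lemma 4 gives $\log\delta(x)\le x^2$, so $\delta(x)^n\le2\le\Psi(tx)$ for $x\le x_n$ and every $t>0$. Since $\delta<2$ and $\Psi(tx)\ge\sqrt\pi\,tx$, every large $t$ is admissible. Thus $c_p$ is finite.

For the upper bound, fix $\varepsilon>0$ and put $t=(1+\varepsilon)2^n/(en)$. Choose $x_0$ such that $\Psi(x)\le(1+\varepsilon)\sqrt\pi x$ for $x\ge x_0$. For such $x$,
$$\delta(x)^n\le2^ne^{-n/\Psi(x)}\le\frac{2^n\Psi(x)}{en}\le\sqrt\pi\,tx\le\Psi(tx).$$
For $x_n\le x\le x_0$ and large $n$, we have $\delta(x)^n\le\delta(x_0)^n\le\sqrt\pi\,tx_n\le\Psi(tx)$, because $\delta(x_0)<2$. So $t$ is admissible for large $n$.

For the lower bound, take $x=n/\sqrt\pi$. Then $\Psi(x)\sim n$, so $\delta(x)^n\sim2^n/e$. Since $\Psi(z)\sim\sqrt\pi z$, every admissible $t$ satisfies $tn\ge(1-o(1))2^n/e$. Therefore $c_p^*\sim2^n/(en)$. By (19), $c_p=c_p^*$ for all large $p$.

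Finally, the condition $\gamma_p>c_p^2S^2\gamma_{p-1}$ is unchanged when all $\gamma_j$ are multiplied by the same $t>0$. Any other balanced partition thus has a strictly smaller value of $J_{\phi^t}$ than the slabs, for every $t>0$. Integrating against $\lambda$ proves the claim for $J_k$. The claim for $1-J_{k^2}$ follows, because $k^2$ is the scale mixture with mixing measure $\lambda*\lambda$. ∎
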